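\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[round]{natbib}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\obm}{\hat\sigma^2_{\mathsf{OBM}}}
\newcommand{\tmix}{t_{\operatorname{mix}}}
\newcommand{\aff}{\operatorname{aff}}

\title{Minimax estimation of the asymptotic variance of Markov chains without a mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the asymptotic variance of a Markov chain can be estimated from one trajectory when no mixing rate is available. We assume only that the Poisson equation has a solution of size $\tau$, and that the conditional variances of the associated martingale average out at the Monte Carlo rate. The minimax $L^p$ error is then of order $\tau(p\tau/n)^{1/4}$ for general chains and $\tau(p\tau/n)^{1/3}$ for reversible chains, and the overlapped batch mean (OBM) estimator attains both rates. For general chains we also find the exact asymptotic minimax constant. It is attained by a recursive estimator which reflects the partial sums in an interval and records the overflow. Relative to this estimator, the efficiency of OBM is at most $\uppi/8$, and that of lag-window estimators is at most $\uppi/6$.
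\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $(Z_k)_{k\ge0}$ be a Markov chain on $(\mathsf Z,\mathcal Z)$ with kernel $\MK$, invariant distribution $\pi$ and initial distribution $\xi$. For a function $f$ with $\|f\|_\infty\le1$, put $\bar f=f-\pi(f)$, $S_n=\sum_{k=1}^n\bar f(Z_k)$ and $m_n=n^{-1}\sum_{k=1}^nf(Z_k)$. We want to estimate the asymptotic variance $\sigma^2=\lim_n n^{-1}\E_\pi[S_n^2]$. The standard tool is the OBM estimator with batch size $b$ \citep{meketon,flegal},
\begin{equation}
\label{eq:obm}
\obm=\frac{b}{n-b+1}\sum_{t=0}^{n-b}\Bigl(\frac1b\sum_{k=t+1}^{t+b}f(Z_k)-m_n\Bigr)^2 .
\end{equation}
For a uniformly geometrically ergodic chain with mixing time $\tmix$, \citet{mns} used the martingale method of \citet{atchade} to prove that
\begin{equation}
\label{eq:mns}
\E_\xi^{1/p}\bigl[|\obm-\sigma^2|^p\bigr]\lesssim\frac{p\,\tmix^3}{\sqrt n}+p^2\tmix^2\Bigl(\sqrt{\frac bn}+\frac1{\sqrt b}\Bigr).
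\end{equation}
This gives the rate $n^{-1/4}$, which is slower than the classical $n^{-1/3}$. However, the proof of \eqref{eq:mns} needs mixing for two purposes only: to bound the solution of the Poisson equation for $f$, and to average the conditional variances of the resulting martingale. Both properties concern one function, and they can hold with small constants for a chain which mixes very slowly. We ask what can be achieved from these two properties alone, and obtain three answers.
\begin{itemize}
\item No estimator improves on $n^{-1/4}$, even if it sees the states of the chain. OBM with $b\asymp n^{1/2}$ is minimax up to a constant factor, in its dependence on $n$, on $p$ and on the size of the Poisson solution (Theorems~\ref{thm:obm} and~\ref{thm:minimax}).
\item For reversible chains the minimax rate is $n^{-1/3}$, and OBM with $b\asymp n^{1/3}$ attains it. Giving up reversibility thus has a polynomial cost for error bars.
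\item For general chains the minimax constant is explicit. A nonlinear recursion with constant memory attains it (Theorem~\ref{thm:exact}). OBM needs at least $8/\uppi\approx2.55$ times as many observations for the same guarantee (Proposition~\ref{prop:lag}).
\end{itemize}

\paragraph{Problem setting.} Let $\tau\ge1$. Our first assumption replaces uniform ergodicity.

\begin{assum}
\label{as:poisson}
There is a bounded measurable function $g$ with $g-\MK g=\bar f$ and $\|\MK g\|_\infty\le\tau$.
\end{assum}

A constant may be added to $g$, so A\ref{as:poisson} says that the oscillation of $\MK g$ is at most $2\tau$. Put $\F_k=\sigma(Z_j,j\le k)$ and
\[
M_k=g(Z_k)-\MK g(Z_{k-1}),\qquad \gh=\MK g^2-(\MK g)^2 .
\]
The $M_k$ are martingale increments with $\E[M_k^2\mid\F_{k-1}]=\gh(Z_{k-1})$. We have $\|g\|_\infty\le3\tau$, $|M_k|\le4\tau$, $0\le\gh\le9\tau^2$ and
\[
\sigma^2=\pi(\gh)=\pi(\bar f^2)+2\pi(\bar f\,\MK g)\le3\tau .
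\]
Under A\ref{as:poisson} alone, the chain may spend the whole run in a region where $\gh$ is atypical. The second assumption excludes this.

\begin{assum}
\label{as:var}
For all $z\in\mathsf Z$ and $m\ge1$, $\ \E_z\bigl|\sum_{k=0}^{m-1}\{\gh(Z_k)-\sigma^2\}\bigr|\le K\tau^{3/2}\sqrt{m+\tau}$.
\end{assum}

Here $K$ is any fixed number larger than a certain absolute constant. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $K$, and $\|\cdot\|_p$ is the norm of $L^p(\PP_\xi)$. By A\ref{as:var}, someone who knew $\gh$ could estimate $\sigma^2$ at the rate $n^{-1/2}$. Let $\C(\tau)$ be the class of models $(\mathsf Z,\MK,\pi,f)$ satisfying A\ref{as:poisson} and A\ref{as:var}, and let $\C_{\rm rev}(\tau)$ be the subclass in which $\MK$ is $\pi$-reversible. The setting of \eqref{eq:mns} is a special case.

\begin{lemma}
\label{lem:uge}
If $\sup_{z,z'}\mathsf d_{\rm tv}(\MK^k(z,\cdot),\MK^k(z',\cdot))\le4^{-\lfloor k/\tmix\rfloor}$ for all $k$, then the model belongs to $\C(3\tmix)$.
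\end{lemma}
\begin{proof}
See Section~\ref{sec:proof_uge}.
\end{proof}

Assumption A\ref{as:poisson} is the bounded span condition of average-reward reinforcement learning, where it is used in place of a mixing time \citep{bartlett,zurek}. See \citet{rabinovich} for related function-specific conditions in MCMC.

Faster rates are known under stronger information. With a bound on the mixing time, bias-corrected estimators come within a logarithm of $n^{-1/2}$ \citep{politis,dingec}, and sharp concentration of quadratic forms follows from \citet{samson} and \citet{adamczak}. The rate $n^{-1/2}$ is obtained by \citet{agrawal} on finite spaces, with constants depending on the whole kernel, and by \citet{douc} with additional coupled simulations. Our lower bounds do not conflict with these results, because the least favourable chains change with $n$. The exponent $1/4$ also occurs for volatility estimation under independent measurement errors \citep{gloter}. There the errors are $\sqrt n$ times larger than the martingale increments. Here they have the same size, and the difficulty comes from their dependence on the past. We are not aware of earlier minimax bounds under A\ref{as:poisson}.

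Our analysis of OBM rests on the following representation of a batch. Define
\[
\Sigma_t=\sum_{k=t+1}^{t+b}\bar f(Z_k),\qquad F_t=\sum_{k=t+1}^{t+b}M_k,\qquad F_t^*=\sum_{k=t+1}^{t+b}\{g(Z_{k-1})-\MK g(Z_k)\}.
\]
For a stationary reversible chain, $F_t$ and $F_t^*$ are increments of the forward and backward martingales of \citet{lyons}.

\begin{proposition}
\label{prop:batch}
Assume A\ref{as:poisson}. Then for every $t\ge0$,
\begin{equation}
\label{eq:batch}
|F_t-\Sigma_t|\le2\tau,\qquad \bigl|F_t^2+(F_t^*)^2-\Sigma_t^2-\Sigma_{t-1}^2\bigr|\le24\tau^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $x=\MK g(Z_{t+b})-\MK g(Z_t)$ and $y=g(Z_{t+b})-g(Z_t)$. The Poisson equation gives $F_t=\Sigma_t+x$, $F_t^*=\Sigma_t-y$ and $\Sigma_{t-1}=\Sigma_t+x-y$. So the second expression in \eqref{eq:batch} equals $2|xy|$, with $|x|\le2\tau$ and $|y|\le6\tau$.
\end{proof}

\section{Minimax properties of the OBM estimator}
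\label{sec:obm}
We begin with the upper bounds.

\begin{theorem}
\label{thm:obm}
Assume A\ref{as:poisson} and A\ref{as:var}, and let $p\ge2$ and $\tau\le b\le n/p$. Then for any $\xi$,
\begin{equation}
\label{eq:obm_general}
\E_\xi^{1/p}\bigl[|\obm-\sigma^2|^p\bigr]\lesssim\tau\sqrt{\frac{pb}{n}}+\tau\sqrt{\frac\tau b}\;.
\end{equation}
If $\MK$ is $\pi$-reversible, then
\begin{equation}
\label{eq:obm_rev}
\E_\pi^{1/p}\bigl[|\obm-\sigma^2|^p\bigr]\lesssim\tau\sqrt{\frac{pb}{n}}+\frac{\tau^2}b\;.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:hoeffding} and~\ref{lem:jn} show that for every initial distribution, $m\ge1$ and $q\ge2$,
\begin{equation}
\label{eq:linear}
\|S_m\|_q\lesssim\sqrt{q\tau m},\qquad\Bigl\|\sum_{k=0}^{m-1}\{\gh(Z_k)-\sigma^2\}\Bigr\|_q\lesssim\tau^{3/2}\sqrt{qm}+q\tau^2 .
\end{equation}
For a sequence $(x_t)$ put $Q(x)=\{b(n-b+1)\}^{-1}\sum_{t=0}^{n-b}x_t^2$. We split $\{0,\dots,n-b\}$ into its $b$ residue classes modulo $b$. Each class indexes at most $n/b$ adjacent, disjoint batches.

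First we remove the sample mean. If $\bar\Sigma$ is the average of $\Sigma_0,\dots,\Sigma_{n-b}$, then $\obm=Q(\Sigma)-2\bar\Sigma S_n/n+b(S_n/n)^2$. Applying \eqref{eq:linear} to each class gives $\|\bar\Sigma\|_{2p}\lesssim b\sqrt{p\tau/n}$. Hence
\begin{equation}
\label{eq:centering}
\|\obm-Q(\Sigma)\|_p\lesssim\tau pb/n\le\tau\sqrt{pb/n}.
\end{equation}

Next we treat $Q(F)$. Let $V_t=\sum_{k=t}^{t+b-1}\gh(Z_k)$. The variable $F_t^2-V_t$ is $\F_{t+b}$-measurable and is centered given $\F_t$. By \eqref{eq:batch}, \eqref{eq:linear} and $b\ge\tau$, its conditional $L^q$ norm is $\lesssim q\tau b$ for all $q\ge2$. Bernstein's inequality \eqref{eq:bernstein} bounds the $L^p$ norm of its sum over one class by a constant times $\tau b(\sqrt{pn/b}+p)\le2\tau\sqrt{pnb}$. The sum of $V_t-b\sigma^2$ over one class obeys the same bound by \eqref{eq:linear}. Summing over the classes, we get
\begin{equation}
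\label{eq:QF}
\|Q(F)-\sigma^2\|_p\lesssim\tau\sqrt{pb/n},\qquad\text{and so}\qquad\|Q(F)\|_p\lesssim\tau .
\end{equation}

The first bound in \eqref{eq:batch} and the Cauchy--Schwarz inequality give
\[
|Q(\Sigma)-Q(F)|\le4\tau\sqrt{Q(F)/b}+4\tau^2/b .
\]
With \eqref{eq:centering} and \eqref{eq:QF}, this proves \eqref{eq:obm_general}. Summing the second bound in \eqref{eq:batch} over $t$ and using $|\Sigma_t|\le2b$ for the two end terms gives
\[
\bigl|Q(\Sigma)-\tfrac12\{Q(F)+Q(F^*)\}\bigr|\lesssim\tau^2/b+b/n .
\]
The reversal $Z_k\mapsto Z_{n-k}$ exchanges $Q(F)$ and $Q(F^*)$. For a stationary reversible chain these variables therefore have the same law, and \eqref{eq:obm_rev} follows.
\end{proof}

We now turn to lower bounds. An estimator $T$ is any measurable function of $Z_0,\dots,Z_n$. It may depend on $\mathsf Z$, on $f$ and on the parameters of the problem, but not on $\MK$ or $\pi$. For two probability measures let $\aff(\mu,\nu)$ be the total mass of $\mu\wedge\nu$. Every event $D$ satisfies $\mu(D)+\nu(D^c)\ge\aff(\mu,\nu)$. Moreover, if $\LR=\mathrm d\nu/\mathrm d\mu$, then
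\begin{equation}
\label{eq:aff}
\aff(\mu,\nu)\ge\tfrac12\{\mu(\LR^{1/2})\}^2\ge\frac1{2\mu(\LR^2)}
\end{equation}
by the inequalities of Le Cam \citep[Lemma~2.3]{tsybakov} and H\"older.

Write $[x]_c=\max\{-c,\min\{x,c\}\}$. The hard non-reversible model is a queue with a finite buffer, and $f$ is its net input. Fix an integer $L\ge1$ and a small real $\theta$. Let $Z_k=(\epsilon_k,H_k)$, where $\epsilon_k\in\{-1,1\}$, $H_k\in\{-L,\dots,L\}$ and
\begin{equation}
\label{eq:queue}
\PP(\epsilon_k=\pm1\mid\F_{k-1})=\tfrac12(1\pm\theta H_{k-1}),\qquad H_k=[H_{k-1}+\epsilon_k]_L,\qquad f(Z_k)=\epsilon_k .
\end{equation}
We discard the unreachable states $(1,-L)$ and $(-1,L)$, and denote the invariant law by $\pi_\theta$.

\begin{lemma}
\label{lem:queue}
Let $\omega=|\theta|L^2$ be smaller than a suitable absolute constant, and put $\delta=\omega+1/L$. Then the chain \eqref{eq:queue} is irreducible and aperiodic, $\pi_\theta(f)=0$, $\pi_\theta/\pi_0=1+O(\omega)$, and there is a Poisson solution $g$ with
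\[
\|\MK g\|_\infty=\tfrac23|\theta|L^3\{1+O(\delta)\},\quad\sigma^2=1+\tfrac43\theta L^2\{1+O(\delta)\},\quad\|\gh-\sigma^2\|_\infty=O(\omega).
\]
The function $\gh$ depends only on the second coordinate. Every centered function $h$ of this coordinate can be written as $G-\MK G$ with $\|G\|_\infty=O(L^2\|h\|_\infty)$. All implied constants are absolute.
\end{lemma}

In the reversible case we need composite hypotheses.

\begin{lemma}
\label{lem:hidden}
Let $\ell\ge2$ and $N\ge1$. There are a finite space, a function $f$ with values $\pm1$, and two finite families $\mathcal P_0,\mathcal P_1$ of reversible, irreducible and aperiodic kernels with the following properties. For each kernel $\pi(f)=0$, $\|\MK g\|_\infty\le1$ and $\gh$ is constant. The asymptotic variance is $1$ on $\mathcal P_0$ and $1+2(\ell-1)/\ell^2$ on $\mathcal P_1$. The stationary laws of $(Z_0,\dots,Z_N)$, averaged over $\mathcal P_0$ and over $\mathcal P_1$, have affinity at least $\frac14\exp\{-(N+1)/\ell^3\}$.
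\end{lemma}

These lemmas are proved in Sections~\ref{sec:proof_queue} and~\ref{sec:proof_hidden}.

\begin{theorem}
\label{thm:minimax}
For all $\tau\ge1$, $p\ge2$ and $n\ge4p\tau$,
\begin{align}
\inf_T\sup_{\C(\tau)}\E_\pi^{1/p}\bigl[|T-\sigma^2|^p\bigr]&\asymp\tau\Bigl(\frac{p\tau}n\Bigr)^{1/4},\label{eq:minimax}\\
\inf_T\sup_{\C_{\rm rev}(\tau)}\E_\pi^{1/p}\bigl[|T-\sigma^2|^p\bigr]&\asymp\tau\Bigl(\frac{p\tau}n\Bigr)^{1/3}.\label{eq:minimax_rev}
\end{align}
The OBM estimator attains these rates with $b=\lceil(n\tau/p)^{1/2}\rceil$ and $b=\lceil(n\tau^2/p)^{1/3}\rceil$, respectively. The lower bounds hold already for irreducible aperiodic chains on finite spaces.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:obm}. For the lower bounds put $\gamma=2/(\tau+1)$ and $N=\lceil2n\gamma\rceil$, so that $p\le N\asymp n/\tau$. We first construct hypotheses with $\|\MK g\|_\infty\le1$ which are hard to distinguish in $N$ steps, and then slow them down.

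For \eqref{eq:minimax}, take the queue with $L=\lceil C(N/p)^{1/4}\rceil$ and $\theta\in\{0,L^{-3}\}$, where $C$ is a large absolute constant. By Lemma~\ref{lem:queue}, $\|\MK g\|_\infty\le1$ and the two asymptotic variances differ by $\Delta\ge1/L$. Also,
\begin{equation}
\label{eq:product}
h:=\gh-\sigma^2=G-\MK G\qquad\text{with}\qquad\|h\|_\infty\|G\|_\infty=O(1).
\end{equation}
The likelihood ratio of $(Z_0,\dots,Z_N)$ with respect to $\theta=0$ is
\begin{equation}
\label{eq:lr}
\LR_\theta=\frac{\pi_\theta(Z_0)}{\pi_0(Z_0)}\prod_{k=1}^N(1+\theta H_{k-1}\epsilon_k).
\end{equation}
Its second moment under $\theta=0$ is at most $2(1+L^{-4})^N\le2e^p$. By \eqref{eq:aff}, the affinity is at least $e^{-p}/4$.

For \eqref{eq:minimax_rev}, use Lemma~\ref{lem:hidden} with $\ell=2(N/p)^{1/3}$. The affinity is again at least $e^{-p}/4$, the variances differ by $\Delta\ge1/\ell$, and \eqref{eq:product} holds with $G=0$.

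Now replace every kernel by $\MK_\gamma=(1-\gamma)\mathrm I+\gamma\MK$. This preserves $\pi$ and reversibility. The Poisson solution becomes $g_\gamma=g/\gamma$. Since $f^2=1$ and $\pi(f)=0$,
\[
\MK_\gamma g_\gamma=(\gamma^{-1}-1)f+\gamma^{-1}\MK g,\qquad\gh_\gamma=\gamma^{-1}(\gh+1)-1 .
\]
The first identity gives A\ref{as:poisson}, because $2/\gamma-1=\tau$. The second shows that the gap between the variances becomes $\Delta/\gamma$, and that $(h,G)$ becomes $(h/\gamma,G/\gamma^2)$. As $1/\gamma\le\tau$, Lemma~\ref{lem:hoeffding} gives A\ref{as:var}.

The new chain is the old one run with an independent binomial clock. By Markov's inequality, this clock makes at most $N$ steps up to time $n$ with probability at least $1/2$. So the two (averaged) laws of the new trajectory $(Z_0,\dots,Z_n)$ have affinity at least $e^{-p}/8$. For any $T$, some kernel therefore satisfies $\PP_\pi(|T-\sigma^2|\ge\Delta/(2\gamma))\ge e^{-p}/16$. The $L^p$ error under this kernel is at least $\Delta/(8e\gamma)\gtrsim\tau\Delta$, as required.
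\end{proof}

\section{The exact constant and an efficient estimator}
\label{sec:exact}
The score of the queue \eqref{eq:queue} at $\theta=0$ is $\sum_kH_{k-1}\epsilon_k$, and $H_k$ is the sum of the observations reflected in an interval. This suggests feeding the data into such a buffer, whatever the true chain may be. For $c>0$, set $A_0=m_0=0$ and
\begin{equation}
\label{eq:reflected}
\widetilde A_k=A_{k-1}+f(Z_k)-m_{k-1},\qquad A_k=[\widetilde A_k]_c,\qquad\hat\sigma_c^2=\frac1n\sum_{k=1}^n\bigl(\widetilde A_k^2-c^2\bigr)_+ .
\end{equation}
This estimator is nonnegative, and it uses constant memory and constant time per step. The total overflow of the buffer is essentially the truncated variation of the path. For diffusions, its relation to the quadratic variation and its Gaussian fluctuations were established by \citet{lochowski}. The squares in \eqref{eq:reflected} account for the overshoot in discrete time and lead to an exact identity. Put $B_k=A_k+\MK g(Z_k)$, $d_k=\pi(f)-m_{k-1}$ and
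\begin{equation}
\label{eq:W}
W_n=\frac1n\sum_{k=1}^n\bigl\{M_k^2+2(B_{k-1}+d_k)M_k+d_k(2B_{k-1}+d_k)\bigr\}+\frac{B_0^2-B_n^2}n .
\end{equation}

\begin{proposition}
\label{prop:reflected}
Under A\ref{as:poisson}, on every trajectory,
\begin{equation}
\label{eq:pathwise}
|\hat\sigma_c^2-W_n|\le(\tau/c)\,\hat\sigma_c^2 .
\end{equation}
If A\ref{as:var} also holds, $p\ge2$ and $2\tau\le c\le\sqrt{n\tau/p}$, then for any $\xi$,
\begin{equation}
\label{eq:reflected_moment}
\E_\xi^{1/p}\bigl[|\hat\sigma_c^2-\sigma^2|^p\bigr]\lesssim\tau^2/c+c\sqrt{p\tau/n}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\kappa_k=\widetilde A_k-A_k$ be the overflow. Then $A_k\kappa_k=c|\kappa_k|$ and $n\hat\sigma_c^2=\sum_k(2c|\kappa_k|+\kappa_k^2)$. The Poisson equation gives
\begin{equation}
\label{eq:dynamics}
B_k+\kappa_k=B_{k-1}+d_k+M_k .
\end{equation}
Squaring and summing over $k$, we obtain $n\hat\sigma_c^2+2\sum_k\kappa_k\MK g(Z_k)=nW_n$. This proves \eqref{eq:pathwise}, since $2\sum_k|\kappa_k|\le n\hat\sigma_c^2/c$.

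For \eqref{eq:reflected_moment}, note that $|B_k|\le2c$ and $|d_k|\le2$, and that $\|d_k\|_p\lesssim\sqrt{p\tau/k}$ by \eqref{eq:linear}. The martingale increments $D_k=M_k^2-\gh(Z_{k-1})+2(B_{k-1}+d_k)M_k$ satisfy $|D_k|\lesssim c\tau$ and $\E[D_k^2\mid\F_{k-1}]\lesssim c^2\gh(Z_{k-1})$. Since $p\tau\le n$, Rosenthal's inequality \eqref{eq:rosenthal} and \eqref{eq:linear} give $\|\sum_kD_k\|_p\lesssim c\sqrt{pn\tau}$. The remaining terms of $n(W_n-\sigma^2)$ are $\sum_k\{\gh(Z_{k-1})-\sigma^2\}$, $\sum_kd_k(2B_{k-1}+d_k)$ and $B_0^2-B_n^2$, and they obey the same bound. Thus $\|W_n-\sigma^2\|_p\lesssim c\sqrt{p\tau/n}\le\tau$. By \eqref{eq:pathwise}, $\hat\sigma_c^2\le2W_n$, so $\|\hat\sigma_c^2-W_n\|_p\lesssim\tau^2/c$.
\end{proof}

With $c\asymp\tau\{n/(p\tau)\}^{1/4}$, the estimator \eqref{eq:reflected} attains the rate \eqref{eq:minimax}. To identify the constant we need the limit law of $W_n$.

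\begin{lemma}
\label{lem:clt}
Fix $\tau\ge1$ and $\beta>0$, and let $c=\beta n^{1/4}$. For each $n$ take any model in $\C(\tau)$ and any initial distribution, and suppose that the asymptotic variances $\sigma_n^2$ converge to $s$. Then $n^{1/4}(W_n-\sigma_n^2)$ converges in law to $\mathcal N(0,4\beta^2s/3)$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:proof_clt}.
\end{proof}

Let $\C(\tau,v)$ consist of the models in $\C(\tau)$ with $\sigma^2\le v$. Following \citet{huber}, we judge an estimator by the larger of its two one-sided error probabilities:
\[
\mathcal E_n(T,x)=\sup_{\C(\tau,v)}\max\bigl\{\PP_\pi(T>\sigma^2+xn^{-1/4}),\ \PP_\pi(T<\sigma^2-xn^{-1/4})\bigr\}.
\]
We write $\Phi$ for the standard normal distribution function.

\begin{theorem}
\label{thm:exact}
Let $\tau\ge1$, $0<v\le1$ and $x>0$. Then
\begin{equation}
\label{eq:exact}
\lim_{n\to\infty}\inf_T\mathcal E_n(T,x)=\Phi(-z),\qquad z=\frac{\sqrt3\,x^2}{8\tau v^{3/2}} .
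\end{equation}
The limit is attained by $\hat\sigma_c^2$ with $c=2v\tau n^{1/4}/x$.
\end{theorem}

Thus the shortest fixed-width confidence interval for $\sigma^2$ with error probability $\Phi(-z)$ on each side has half-width asymptotic to $(8z\tau)^{1/2}v^{3/4}(3n)^{-1/4}$. The constant does not depend on $K$. The upper bound holds for every $v>0$. The condition $v\le1$ is used in the lower bound, where $f$ takes values close to $\pm\sqrt v$.

\begin{proof}
For the upper bound put $\beta=2v\tau/x$. By passing to subsequences, it suffices to consider a sequence of models in $\C(\tau,v)$ with $\sigma_n^2\to s\le v$. By \eqref{eq:reflected_moment}, $\hat\sigma_c^2\to s$ in probability. Then \eqref{eq:pathwise} gives
\[
n^{1/4}|\hat\sigma_c^2-W_n|\le v\tau/\beta+o_{\PP}(1)=x/2+o_{\PP}(1).
\]
By Lemma~\ref{lem:clt}, the upper limit of each error probability is at most $\Phi\bigl(-(x/2)/(2\beta\sqrt{v/3})\bigr)$, which equals $\Phi(-z)$.

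For the lower bound fix positive numbers $\tau'<\tau$, $v'<v$ and $x'>x$, and let $z'$ be the corresponding value of $z$. Take the queue \eqref{eq:queue} with $f$ multiplied by $\sqrt{v'}$, and with
\[
L=\bigl\lfloor2\tau'\sqrt{v'}\,n^{1/4}/x'\bigr\rfloor,\qquad\theta=\pm\vartheta,\qquad\vartheta=\frac{3\tau'}{2\sqrt{v'}L^3}.
\]
By Lemma~\ref{lem:queue}, $\|\MK g\|_\infty\to\tau'$, and the two asymptotic variances are $v'\pm\{x'+o(1)\}n^{-1/4}$. Moreover, $h=\gh-\sigma^2$ equals $G-\MK G$, where $\|h\|_\infty\|G\|_\infty$ is at most an absolute constant times $v'^2\vartheta^2L^6\le9\tau^3/4$. By Lemma~\ref{lem:hoeffding}, both models belong to $\C(\tau,v)$ for large $n$.

Consider \eqref{eq:lr} with $N=n$, under $\theta=0$. Since $n(\vartheta L)^3\to0$ and $\vartheta L^2\to0$,
\[
\log\LR_{\pm\vartheta}=\pm\vartheta\sum_{k=1}^nH_{k-1}\epsilon_k-\frac{\vartheta^2}2\sum_{k=1}^nH_{k-1}^2+o(1).
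\]
Under $\theta=0$ the variable $H_k$ is uniform. Lemmas~\ref{lem:queue} and~\ref{lem:hoeffding} show that the average of $(H_{k-1}/L)^2$ over $k\le n$ is $1/3+O_{\PP}(1/L+L/\sqrt n)$. Also $n\vartheta^2L^2/3\to z'^2$. By the martingale central limit theorem, the pair $\log\LR_{\pm\vartheta}$ converges in law to $\pm z'\zeta-z'^2/2$, where $\zeta$ is standard normal. By Fatou's lemma, the lower limit of the affinity of the two models is at least $\E[e^{-z'|\zeta|-z'^2/2}]=2\Phi(-z')$.

For large $n$, the event $\{T\le v'\}$ forces an error below $-xn^{-1/4}$ under $+\vartheta$, and its complement forces an error above $xn^{-1/4}$ under $-\vartheta$. Hence $\liminf_n\inf_T\mathcal E_n(T,x)\ge\Phi(-z')$. Now let $(\tau',v',x')\to(\tau,v,x)$.
\end{proof}

We finally compare \eqref{eq:reflected} with the usual quadratic forms. Let $w:[0,\infty)\to\mathbb R$ be continuous and compactly supported, with $w(0)=1$. Assume that $w$ is piecewise $C^2$, with finitely many pieces and bounded derivatives. The associated lag-window estimator is
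\[
\hat\sigma_w^2=\frac1n\sum_{i,j=1}^nw\Bigl(\frac{|i-j|}b\Bigr)\{f(Z_i)-m_n\}\{f(Z_j)-m_n\}.
\]
This covers the Bartlett, Parzen and Tukey--Hanning windows, the trapezoidal windows of \citet{politis}, and the corresponding lugsail windows of \citet{vats}.

\begin{proposition}
\label{prop:lag}
In the setting of Theorem~\ref{thm:exact}, let $b=b_n$ be any sequence with $b\to\infty$ and $b/n\to0$. Then
\[
\liminf_{n\to\infty}\mathcal E_n(\hat\sigma_w^2,x)\ge\Phi\bigl(-z\sqrt{\mathsf e(w)}\bigr),\qquad\mathsf e(w)=\frac{\uppi}{24\int_0^\infty w^2\int_0^\infty(w')^2}\le\frac\uppi6 .
\]
The same bound holds for $\obm$ with $\uppi/8$ in place of $\mathsf e(w)$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof_lag}.
\end{proof}

For a given accuracy $xn^{-1/4}$, the quantity $z^2$ is proportional to $n$. So $\mathsf e(w)$ bounds the efficiency in terms of sample size. The exact constant for reversible chains remains open.

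\section{Postponed proofs}

\subsection{Proof of Lemma~\ref{lem:uge}}
\label{sec:proof_uge}
Put $\tau=3\tmix$. For bounded $u$, the series $\sum_{k\ge0}\{\MK^ku-\pi(u)\}$ solves the Poisson equation and is bounded by $(8/3)\tmix\|u\|_\infty$. This gives A\ref{as:poisson}.

Now take $u=g^2-(\MK g)^2=\bar f(g+\MK g)$, so that $\pi(u)=\sigma^2$ and $\|u\|_\infty\le8\tau$. By Lemma~\ref{lem:hoeffding}, $\sum_{k<m}\{u(Z_k)-\sigma^2\}$ has $L^2$ norm $O(\tau^{3/2}\sqrt m)$. Next,
\[
\sum_{k=0}^{m-1}(\gh-u)(Z_k)=g^2(Z_m)-g^2(Z_0)-\sum_{k=1}^m\{g^2(Z_k)-\MK g^2(Z_{k-1})\}.
\]
The last sum is a martingale with conditional variances at most $4\|g\|_\infty^2\gh(Z_{k-1})$. By Lemma~\ref{lem:hoeffding} applied to $\bar f$, we have $\E_z\sum_{k<m}\gh(Z_k)=\E_z(\sum_{k\le m}M_k)^2=O(\tau m+\tau^2)$. So the display has $L^2$ norm $O(\tau^{3/2}\sqrt{m+\tau})$. All constants are absolute, which proves A\ref{as:var}.

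\subsection{Proof of Lemma~\ref{lem:queue}}
\label{sec:proof_queue}
Both steps have positive probability at every state, and the state $(1,L)$ has a loop. So the chain is irreducible and aperiodic. The coordinate $(H_k)$ is a birth and death chain. Denote its kernel by $\mathrm Q$ and its invariant law by $\nu$. This law is symmetric, and $\nu(a+1)/\nu(a)=(1+\theta a)/\{1-\theta(a+1)\}$. Hence $\nu(a)/\nu(a')=1+O(\omega)$ for all $a,a'$. The claims about $\pi_\theta$ follow.

For a function $h$ with $\nu(h)=0$, detailed balance shows that $G-\mathrm QG=h$ is solved by
\begin{equation}
\label{eq:bd}
G(0)=0,\qquad G(a+1)-G(a)=\frac{2\sum_{j>a}\nu(j)h(j)}{\nu(a)(1+\theta a)},\qquad-L\le a<L .
\end{equation}
In particular, $\|G\|_\infty=O(L^2\|h\|_\infty)$.

Let $r$ be the solution \eqref{eq:bd} for $h(a)=\theta a$, and put $g(\epsilon,a)=\epsilon+r(a)$. Then $\MK g(\epsilon,a)=\theta a+\mathrm Qr(a)=r(a)$, so $g-\MK g=f$. By \eqref{eq:bd},
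\[
r(a+1)-r(a)=\theta\{L(L+1)-a(a+1)\}+O(\omega^2)=\theta(L^2-a^2)+O(\omega\delta).
\]
Summation gives $\|r\|_\infty=\frac23|\theta|L^3\{1+O(\delta)\}$. Given $H_0=a$, the variable $g(Z_1)$ takes two values, so
\[
\gh(\epsilon,a)=(1-\theta^2a^2)\Bigl(1+\frac{r([a+1]_L)-r([a-1]_L)}2\Bigr)^2=1+2\theta(L^2-a^2)+O(\omega\delta).
\]
Integrating with respect to $\nu$ gives the formula for $\sigma^2$ and the bound on $\gh-\sigma^2$.

\subsection{Proof of Lemma~\ref{lem:hidden}}
\label{sec:proof_hidden}
Let $\lambda=1-1/\ell$, and let $(\eta_k)$ be the stationary symmetric chain on $\{-1,1\}$ with $\E[\eta_{k+1}\mid\eta_k]=\lambda\eta_k$. Given $(\eta_k)$, let $\epsilon_k\in\{-1,1\}$ be independent with means $\theta\eta_k$. Let $I_k$ be uniform on $\{1,\dots,m\}$, $m=(N+1)^2$, independently of each other and of everything else. For a bijection $\varphi:\{-1,1\}\times\{1,\dots,m\}\to\{1,\dots,2m\}$ set
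\[
Z_k=(\epsilon_k,\varphi(\eta_k,I_k)),\qquad f(Z_k)=\epsilon_k .
\]
This is a Markov chain with positive transition probabilities. It is reversible because $(Z_0,Z_1)$ is exchangeable. We take $\theta=0$ for $\mathcal P_0$ and $\theta=1/\ell$ for $\mathcal P_1$, and let $\varphi$ range over all bijections.

For $k\ge1$ we have $\MK^kf=\theta\lambda^k\eta$. So $g=\sum_{k\ge0}\MK^kf$ satisfies $\MK g=\theta(\ell-1)\eta$, and $\sigma^2=1+2\theta^2(\ell-1)$. The function $\gh$ depends only on $\eta$, and it is constant by the symmetry $(\epsilon,\eta)\mapsto(-\epsilon,-\eta)$.

Let $\LR$ be the likelihood ratio of $(\epsilon_0,\dots,\epsilon_N)$ for $\theta=1/\ell$ against $\theta=0$. Its second moment under $\theta=0$ is $\E\prod_{k=0}^N(1+\ell^{-2}\eta_k\eta_k')$, where $\eta'$ is an independent copy of $\eta$. The product $\eta_k\eta_k'$ is a symmetric two-state chain with second eigenvalue $\lambda^2$. In its eigenbasis, this expectation is the upper left entry of
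\[
\begin{pmatrix}1&\lambda\ell^{-2}\\ \lambda\ell^{-2}&\lambda^2\end{pmatrix}^{N+1}.
\]
The matrix inside is positive definite. Its top eigenvalue $\Lambda\ge1$ solves $(\Lambda-1)(\Lambda-\lambda^2)=\lambda^2\ell^{-4}$, so $\Lambda\le1+\ell^{-3}$. By \eqref{eq:aff}, the two laws of $(\epsilon_0,\dots,\epsilon_N)$ have affinity at least $\frac12\exp\{-(N+1)/\ell^3\}$.

With probability at least $1/2$ the variables $I_0,\dots,I_N$ are distinct, and this event is independent of $(\epsilon,\eta)$. Given this event, and for uniformly random $\varphi$, the labels $\varphi(\eta_k,I_k)$ are a uniform sample without replacement which is independent of $(\epsilon,\eta)$. Observing the labels therefore reduces the affinity by at most a factor of two.

\subsection{Proof of Lemma~\ref{lem:clt}}
\label{sec:proof_clt}
In this proof the constants may depend on $\tau$, $K$ and $\beta$. Put $Y_k=B_k/c$. By \eqref{eq:linear}, $\sum_{k\le n}\|d_k\|_2=O(\sqrt n)$. The terms $\sum_kM_k^2-n\sigma_n^2$, $\sum_kd_k(2M_k+d_k)$ and $B_0^2-B_n^2$ are all $O(\sqrt n)$ in $L^1$. Hence \eqref{eq:W} becomes
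\begin{equation}
\label{eq:two_terms}
n^{1/4}(W_n-\sigma_n^2)=\underbrace{\frac{2\beta}{\sqrt n}\sum_{k=1}^nY_{k-1}M_k}_{T_1}+\underbrace{\frac{2\beta}{\sqrt n}\sum_{k=1}^nY_{k-1}d_k}_{T_2}+o_{\PP}(1).
\end{equation}

We first derive an averaging property of $(Y_k)$. Let $\phi$ be a polynomial with $\phi'(\pm1)=0$. If $\kappa_k\ne0$, then $Y_k$ and $Y_k+\kappa_k/c$ are within $O(1/c)$ of the same point $\pm1$. Thus $\phi(Y_k+\kappa_k/c)-\phi(Y_k)=O(|\kappa_k|/c^2)$. By \eqref{eq:dynamics} and Taylor's formula,
\[
c^2\{\phi(Y_k)-\phi(Y_{k-1})\}=c\,\phi'(Y_{k-1})M_k+\tfrac12\phi''(Y_{k-1})M_k^2+O(c|d_k|+|\kappa_k|+1/c).
\]
Sum this over $k\le m$, where $m\le n$. The left side is $O(c^2)$. The martingale term and the terms $c|d_k|$ contribute $O(c\sqrt n)$ in $L^1$. By \eqref{eq:reflected_moment}, $\E\sum_k|\kappa_k|\le n\E[\hat\sigma_c^2]/(2c)=O(n/c)$. Replacing $M_k^2$ by $\gh(Z_{k-1})$ costs $O(\sqrt n)$. Therefore
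\begin{equation}
\label{eq:ito}
\max_{m\le n}\E\Bigl|\sum_{k=1}^m\phi''(Y_{k-1})\gh(Z_{k-1})\Bigr|=O(n^{3/4}).
\end{equation}

Taking $\phi(y)=y^4-2y^2$ and using A\ref{as:var}, we get $n^{-1}\sum_kY_{k-1}^2\gh(Z_{k-1})\to s/3$ in probability. The increments of $T_1$ are $O(n^{-1/2})$. By the martingale central limit theorem, $T_1$ converges in law to $\mathcal N(0,4\beta^2s/3)$.

It remains to show that $T_2\to0$ in $L^1$. By A\ref{as:var}, $\E[S_k^2]\le2k\sigma_n^2+O(\sqrt k)$, so $\sum_{k\le n}\E|d_k|=O(\sigma_n\sqrt n+n^{1/4})$. This settles the case $s=0$.

Let $s>0$. Cut $\{1,\dots,m\}$ into blocks of length $\ell=\lceil\sqrt c\,\rceil$, with a shorter last block. On each block $Y_{k-1}$ varies by $O(\ell/c)$. Freezing it and applying A\ref{as:var} to each block gives
\[
\max_{m\le n}\E\Bigl|\sum_{k=1}^mY_{k-1}\{\gh(Z_{k-1})-\sigma_n^2\}\Bigr|=O(n\ell/c+n/\sqrt\ell)=o(n).
\]
Combine this with \eqref{eq:ito} for $\phi(y)=y^3-3y$. As $s>0$, the sums $U_m=\sum_{k\le m}Y_{k-1}$ satisfy $\max_{m\le n}\E|U_m|=o(n)$. Since $|U_m|=O(n)$, also $\max_{m\le n}\|U_m\|_2=o(n)$.

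Now fix an integer $J$ and put $q=\lceil n/J\rceil$. For $j\ge1$ and $jq<k\le(j+1)q$,
\[
d_k-d_{jq+1}=-\frac{S_{k-1}-S_{jq}}{k-1}+S_{jq}\Bigl(\frac1{jq}-\frac1{k-1}\Bigr)
\]
has $L^2$ norm $O(1/(j\sqrt q))$ by \eqref{eq:linear}. In $\sum_kY_{k-1}d_k$, drop the terms $k\le q$, and replace $d_k$ by $d_{jq+1}$ on each later block. The error in $L^1$ is $O(\sqrt q(1+\log J))$. What remains has $L^1$ norm at most $2\max_m\|U_m\|_2\sum_{1\le j<J}\|d_{jq+1}\|_2=o(\sqrt n)$. Thus $\limsup_n\E|T_2|=O((1+\log J)/\sqrt J)$, and we let $J\to\infty$.

\subsection{Proof of Proposition~\ref{prop:lag}}
\label{sec:proof_lag}
Write $\|w\|$ for the norm of $L^2(0,\infty)$, and $w_l=w(|l|/b)$ for $l\in\mathbb Z$. Then $\sum_l|w_{l+1}-2w_l+w_{l-1}|=O(1/b)$. Fix $v'\in(0,v)$ and $\Lambda>0$. Let $\epsilon_j$, $j\in\mathbb Z$, be independent and uniform on $\{\pm\sqrt{v'}\}$, and set
\[
U_j=\sum_{l\ge0}(w_l-w_{l+1})\epsilon_{j-l},\qquad R_j=\tau\bigl[\Lambda\sqrt b\,U_j\bigr]_1,\qquad X_j=\epsilon_j+R_j-R_{j-1}.
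\]
Let the state $Z_j$ record $\epsilon_j$ and its $O(b)$ predecessors that enter these formulas, and let $f(Z_j)=X_j$. We have $|U_j-U_{j-1}|=O(1/b)$, so $\|f\|_\infty\le1$ for large $n$. The function $g(Z_j)=\epsilon_j-R_{j-1}$ solves the Poisson equation, with $\MK g(Z_j)=-R_j$ and $\gh\equiv v'$. Thus the model lies in $\C(\tau,v)$.

The row sums of $(w_{i-j})_{i,j\le n}$ have size and total variation $O(b)$. By summation by parts and \eqref{eq:linear}, omitting $m_n$ changes $\hat\sigma_w^2$ by $O_{\PP}(b/n)$. We expand $n^{-1}\sum_{i,j}w_{i-j}X_iX_j$ into three terms.

The term which is quadratic in $R$ is $O(1/b)$, by two summations by parts.

The term which is quadratic in $\epsilon$ equals $v'+2v'\|w\|\sqrt{b/n}\,\zeta_n$, where $\zeta_n$ converges in law to $\mathcal N(0,1)$. This is the central limit theorem for quadratic forms \citep{dejong}. It applies because the off-diagonal part of $(w_{i-j})$ has operator norm $O(b)$, which is negligible against its Frobenius norm $\{1+o(1)\}\|w\|\sqrt{2nb}$.

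With $\Xi_j=\sum_{i=1}^nw_{i-j}\epsilon_i$, the mixed term equals
\[
\frac2n\sum_{j=1}^{n-1}R_j(\Xi_j-\Xi_{j+1})+O_{\PP}(\sqrt b/n).
\]
The summands are $O(b)$-dependent and have $L^2$ norm $O(b^{-1/2})$. Except for $O(b)$ indices, $\Xi_j-\Xi_{j+1}$ is the sum of $U_j$ and a centered variable independent of $R_j$. So the mixed term is $2\E[R_0U_0]+O_{\PP}(n^{-1/2})$. The variable $\sqrt b\,U_0$ is bounded in $L^2$ and converges in law to $U\sim\mathcal N(0,v'\|w'\|^2)$. Hence $2\sqrt b\,\E[R_0U_0]\to\mu:=2\tau\E\bigl[U[\Lambda U]_1\bigr]>0$.

Put $s=2v'\|w\|$. We have shown that, for some numbers $\mu_n\to\mu$,
\[
\hat\sigma_w^2-v'\ge\mu_nb^{-1/2}+s\sqrt{b/n}\,\{\zeta_n+o_{\PP}(1)\}.
\]
The inequality $4y(a-y)\le a^2$ gives $(xn^{-1/4}-\mu_nb^{-1/2})/(s\sqrt{b/n})\le x^2/(4\mu_ns)$, whatever the value of $b$. Therefore $\liminf_n\mathcal E_n(\hat\sigma_w^2,x)\ge\Phi(-x^2/(4\mu s))$. As $\Lambda\to\infty$ and $v'\to v$, the product $\mu s$ tends to $4\sqrt{2/\uppi}\,\tau v^{3/2}\|w\|\|w'\|$, so $x^2/(4\mu s)\to z\sqrt{\mathsf e(w)}$. Moreover, $1=-2\int_0^\infty ww'\le2\|w\|\|w'\|$, which gives $\mathsf e(w)\le\uppi/6$.

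Finally, let $w(t)=(1-t)_+$, for which $\mathsf e(w)=\uppi/8$. Then $nb\,\hat\sigma_w^2-(n-b+1)b\,\obm$ is the sum of the squares of the $2(b-1)$ incomplete centered batch sums at the two ends of the sample. By \eqref{eq:linear} it is $O_{\PP}(b^2)$. So $\obm-\hat\sigma_w^2=O_{\PP}(b/n)$, and the same argument applies to $\obm$.

\section{Probability inequalities}
\label{sec:ineq}
We use three standard facts about martingale increments $D_1,\dots,D_N$. Here $\E_{k-1}$ denotes conditional expectation given the past, $p\ge2$, and $C$ is an absolute constant. First, if $\E_{k-1}|D_k|^q\le(qs)^q$ for all integers $q\ge2$, then
\begin{equation}
\label{eq:bernstein}
\Bigl\|\sum_kD_k\Bigr\|_p\le Cs(\sqrt{pN}+p).
\end{equation}
Indeed, a power series expansion gives $\E_{k-1}e^{\lambda D_k}\le\exp(2e^2\lambda^2s^2)$ for $|\lambda|\le1/(2es)$, and Chernoff's bound applies. Second, by \citet[Theorem~4.1]{pinelis},
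\begin{equation}
\label{eq:rosenthal}
\Bigl\|\sum_kD_k\Bigr\|_p\le C\sqrt p\,\Bigl\|\sum_k\E_{k-1}D_k^2\Bigr\|_{p/2}^{1/2}+Cp\,\bigl\|\max_k|D_k|\bigr\|_p .
\end{equation}
Third, suppose that the increments of a martingale array tend to zero uniformly, and that $\sum_k\E_{k-1}D_k^2$ converges in probability to a constant $s\ge0$. Then $\sum_kD_k$ converges in law to $\mathcal N(0,s)$ \citep[Corollary~3.1]{hall}.

The next lemma adds a blocking step to the argument of \citet{glynn}.

\begin{lemma}
\label{lem:hoeffding}
Let $h=G-\MK G$ with $G$ bounded. Then for any $\xi$, $m\ge1$ and $p\ge2$,
\[
\Bigl\|\sum_{k=0}^{m-1}h(Z_k)\Bigr\|_p\le C\sqrt{pm\|h\|_\infty\|G\|_\infty}.
\]
\end{lemma}
\begin{proof}
We may assume $h\ne0$. Since $\|h\|_\infty\le2\|G\|_\infty$, the integer $\ell=\lceil\|G\|_\infty/\|h\|_\infty\rceil$ satisfies $\ell\|h\|_\infty\le3\|G\|_\infty$. If $m\le\ell$, the sum is bounded by $\sqrt{m\ell}\,\|h\|_\infty$, which suffices. Otherwise consider the martingale $\sum_{j<k}h(Z_j)+G(Z_k)-G(Z_0)$. Its increments over blocks of length at most $\ell$ are bounded by $5\|G\|_\infty$, and at most $2m/\ell$ blocks are needed. By the Azuma--Hoeffding inequality, its value at time $m$ has $L^p$ norm $O(\|G\|_\infty\sqrt{pm/\ell})$. The term $G(Z_m)-G(Z_0)$ obeys the same bound.
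\end{proof}

The last lemma turns the first moment in A\ref{as:var} into all moments, by the stopping argument used for the John--Nirenberg inequality.

\begin{lemma}
\label{lem:jn}
Assume A\ref{as:poisson} and A\ref{as:var}, and put $Y_m=\sum_{k=0}^{m-1}\{\gh(Z_k)-\sigma^2\}$. Then for any $\xi$, $m\ge1$ and $p\ge2$, we have $\|Y_m\|_p\lesssim\tau^{3/2}\sqrt{pm}+p\tau^2$.
\end{lemma}
\begin{proof}
Let $q=\lceil p\rceil$, $\ell=\lceil m/q\rceil$ and $s=\max\{K,9\}\tau^{3/2}\sqrt{\ell+\tau}$. The increments of $Y$ are bounded by $s$, and $\E_z|Y_k|\le s$ for all $z$ and $k\le\ell$. Let $T$ be the first time at which $|Y_k|\ge5s$. By the strong Markov property,
\[
s\ge\E_z|Y_\ell|\ge\E_z\bigl[(|Y_T|-s)\mathbf 1_{\{T\le\ell\}}\bigr]\ge4s\,\PP_z(T\le\ell).
\]
Put $Y^*=\max_{k\le\ell}|Y_k|$. As $|Y_T|\le6s$, iteration gives $\PP_z(Y^*\ge6js)\le4^{-j}$ for all integers $j\ge0$. Hence $\E_z[2^{Y^*/(6s)}]\le4$. Splitting $Y_m$ into at most $q$ blocks of length at most $\ell$ and conditioning successively, we get $\E_\xi[2^{|Y_m|/(6s)}]\le4^q$. Thus $\PP_\xi(|Y_m|\ge6s(2q+y))\le2^{-y}$ for $y\ge0$, and $\|Y_m\|_p\lesssim ps$. This is the stated bound.
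\end{proof}

\begin{thebibliography}{99}

\bibitem[Adamczak(2015)]{adamczak}
Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.}~20(72).

\bibitem[Agrawal et~al.(2024)]{agrawal}
Agrawal, S., Prashanth L.~A., and S.~T. Maguluri (2024). Markov chain variance estimation: A stochastic approximation approach. arXiv:2409.05733.

\bibitem[Atchad\'e and Cattaneo(2014)]{atchade}
Atchad\'e, Y.~F. and M.~D. Cattaneo (2014). A martingale decomposition for quadratic forms of Markov chains (with applications). \emph{Stochastic Process. Appl.}~124, 646--677.

\bibitem[Bartlett and Tewari(2009)]{bartlett}
Bartlett, P.~L. and A. Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In \emph{Uncertainty in Artificial Intelligence}.

\bibitem[de~Jong(1987)]{dejong}
de~Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields}~75, 261--277.

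\bibitem[Dinge\c{c} et~al.(2015)]{dingec}
Dinge\c{c}, K.~D., C. Alexopoulos, D. Goldsman, J.~R. Wilson, W. Chiu, and T. Aktaran-Kalayc{\i} (2015). Jackknifed variance estimators for simulation output analysis. In \emph{Proceedings of the Winter Simulation Conference}.

\bibitem[Douc et~al.(2022)]{douc}
Douc, R., P.~E. Jacob, A. Lee, and D. Vats (2022). Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691.

\bibitem[Flegal and Jones(2010)]{flegal}
Flegal, J.~M. and G.~L. Jones (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{Ann. Statist.}~38, 1034--1070.

\bibitem[Gloter and Jacod(2001)]{gloter}
Gloter, A. and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.}~5, 225--242.

\bibitem[Glynn and Ormoneit(2002)]{glynn}
Glynn, P.~W. and D. Ormoneit (2002). Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}~56, 143--146.

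\bibitem[Hall and Heyde(1980)]{hall}
Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Huber(1968)]{huber}
Huber, P.~J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete}~10, 269--278.

\bibitem[{\L}ochowski and Mi{\l}o\'s(2013)]{lochowski}
{\L}ochowski, R.~M. and P. Mi{\l}o\'s (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Process. Appl.}~123, 446--474.

\bibitem[Lyons and Zheng(1988)]{lyons}
Lyons, T.~J. and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}~157--158, 249--271.

\bibitem[Meketon and Schmeiser(1984)]{meketon}
Meketon, M.~S. and B. Schmeiser (1984). Overlapping batch means: Something for nothing? In \emph{Proceedings of the Winter Simulation Conference}.

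\bibitem[Moulines et~al.(2025)]{mns}
Moulines, E., A. Naumov, and S. Samsonov (2025). A note on concentration inequalities for the overlapped batch mean variance estimators for Markov chains. arXiv preprint, May 2025.

\bibitem[Pinelis(1994)]{pinelis}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}~22, 1679--1706.

\bibitem[Politis and Romano(1995)]{politis}
Politis, D.~N. and J.~P. Romano (1995). Bias-corrected nonparametric spectral estimation. \emph{J. Time Series Anal.}~16, 67--103.

\bibitem[Rabinovich et~al.(2020)]{rabinovich}
Rabinovich, M., A. Ramdas, M.~I. Jordan, and M.~J. Wainwright (2020). Function-specific mixing times and concentration away from equilibrium. \emph{Bayesian Anal.}~15, 505--532.

\bibitem[Samson(2000)]{samson}
Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.}~28, 416--461.

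\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vats and Flegal(2022)]{vats}
Vats, D. and J.~M. Flegal (2022). Lugsail lag windows for estimating time-average covariance matrices. \emph{Biometrika}~109, 735--750.

\end{thebibliography}

\end{document}
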